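\documentclass[a4paper,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\def\Tr{\operatorname{Tr}}
\def\ran{\operatorname{ran}}
\def\rank{\operatorname{rank}}
\def\id{\mathsf{id}}
\def\one{\mathds{1}}
\def\>{\rangle}
\def\<{\langle}
\def\CC{\mathbb{C}}
\def\sH{\mathcal{H}}
\def\sL{\mathsf{L}}
\def\mN{\mathcal{N}}
\def\mC{\mathcal{C}}
\def\mE{\mathcal{E}}
\def\mT{\mathcal{T}}
\def\pg{P_{\operatorname{guess}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact trade-off between ensemble size and ancilla dimension\\ in the equivalence between divisibility and decrease of information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Buscemi and Datta showed that a finite-dimensional quantum evolution is divisible into channels if and only if the guessing probability never increases, for any ensemble of states of the system and an ancilla. For a time-step that ends in dimension $d\ge2$, ensembles of $d^2$ states and an ancilla of dimension $d$ are known to suffice. Here we determine exactly which ensemble sizes $k$ and ancilla dimensions $r$ suffice, without assuming invertibility. For $4\le k<d^2$ the condition is $r\ge d+\lceil d/(k-2)\rceil$. For $k=3$ it is $r\ge2d+1$ (or $r\ge4$ if $d=2$), for $k\ge d^2$ it is $r\ge d$, and for $k=2$ no $r$ suffices. Necessity is meant in the worst case over the system before the step, which has dimension $d+2$ in our counterexamples.
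\end{abstract}

\maketitle

\section{Introduction}

A Markov chain can be simulated by passing its initial distribution through a sequence of independent noisy channels. This property is called \emph{divisibility}. It implies that hypotheses about the initial state never become easier to tell apart. For quantum processes, both the property and its consequence have been proposed as definitions of Markovianity~\cite{BLP,RHP}, and the relation between the two has been studied extensively~\cite{review}.

For invertible evolutions the relation is simple. Divisibility is then equivalent to the monotonic loss of distinguishability of \emph{two} states, provided that an ancilla is attached to the system~\cite{CKR,BJA}. For general evolutions, the same monotonicity is only known to give completely positive propagators that preserve the trace on the image of the evolution~\cite{CRS}.

Buscemi and Datta~\cite{BD} obtained an equivalence for all finite-dimensional evolutions by allowing arbitrary ensembles and using the guessing probability as the measure of information. Their argument, which descends from quantum versions of Blackwell's theorem~\cite{Blackwell,Shmaya,Chefles,Buscemi12,BDS}, is based on teleportation. If the system has dimension $d$ after a given time-step, it needs an ancilla of dimension $d$ and ensembles of $d^2$ states; see also Theorem~1 of Ref.~\cite{Jencova}. Chru\'sci\'nski, Rivas, and St{\o}rmer~\cite{CRS} pointed to the size of the ensembles as the main drawback of this criterion. One is thus led to ask for which pairs $(k,r)$ the equivalence survives when only ensembles of $k$ states and an ancilla of dimension $r$ are available.

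We answer this question for all $d\ge2$, $k$, and $r$. The equivalence holds for every finite-dimensional time-step ending in dimension $d$ if and only if $r\ge r_*(d,k)$, where
\begin{equation}\label{eq:rstar}
r_*(d,k):=\begin{cases}
\infty, & k\le2,\\
4, & k=3,\ d=2,\\
2d+1, & k=3,\ d\ge3,\\
d+\lceil d/(k-2)\rceil, & 4\le k<d^2,\\
d, & k\ge d^2.
\end{cases}
\end{equation}
The sufficiency in the last line is the result of Buscemi and Datta. With their ancilla, none of the $d^2$ states can be dispensed with. However, a single additional ancilla level brings the number of states down to $d+2$, and an additional qubit brings it down to four or fewer. The counterexamples for $r<r_*(d,k)$ have dimension $d+2$ before the step.

Both directions of the proof rest on one idea. In teleportation, the ancilla is eventually traced out. We trace it out against an \emph{indefinite} Hermitian form. A measurement outcome concentrated near a null subspace of the form then contributes almost nothing to the result, but it can still cancel unwanted terms in the other outcomes. Conversely, we show that every successful test gives rise to such a form, whose signature limits how much each outcome can cancel.

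Section~\ref{sec:mappings} fixes the notation, and Section~\ref{sec:info} defines information decrease with limited resources. The two main results, on the sufficiency and the necessity of $r\ge r_*(d,k)$, are proved in Sections~\ref{sec:suff} and~\ref{sec:nec}. Section~\ref{sec:disc} compares them with earlier work and describes their limits.

\section{Quantum dynamical mappings and divisibility}\label{sec:mappings}

All Hilbert spaces are finite dimensional, and $\sL(\sH)$ is the space of operators on $\sH$. A \emph{channel} is a completely positive trace-preserving map $\mN$, and $\mN^*$ is its trace dual. A POVM is a finite family of positive semidefinite operators that sum to $\one$. In a tensor product, the ancilla is always the first factor, and $\Tr_1$, $\Tr_2$ are the partial traces over the first and the second factor. When an operator $F$ on the ancilla multiplies a bipartite operator, it stands for $F\otimes\one$. On $\CC^d$ and $\CC^d\otimes\CC^d$ we set
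\[
\pi:=\one/d,\qquad \Omega:=\sum_{i,j}|i\>\<j|\otimes|i\>\<j| .
\]
We also use the $d^2$ Weyl unitaries $U_a$ on $\CC^d$. They include $\one$ and satisfy $d^{-2}\sum_aU_aXU_a^\dag=\Tr[X]\,\pi$.

\begin{definition}[\cite{BD}]
A \emph{dynamical mapping} is a sequence of channels $\mN^i:\sL(\sH_S)\to\sL(\sH_i)$, $i\ge0$, with $\mN^0=\id$. It is \emph{divisible} if for each $i$ there is a channel $\mC^{i+1}$ such that $\mN^{i+1}=\mC^{i+1}\circ\mN^i$.
\end{definition}

Divisibility is a property of single steps. We therefore mostly deal with two channels $\mN:\sL(\sH_A)\to\sL(\sH_B)$ and $\mN':\sL(\sH_A)\to\sL(\sH_{B'})$, which describe the evolution up to the beginning and up to the end of a step.

\section{Information decrease with limited resources}\label{sec:info}

The guessing probability of an ensemble $\mE=\{p(a);\rho_a\}_a$ is
\[
\pg(\mE):=\max\sum_ap(a)\Tr[P_a\rho_a],
\]
where the maximum is over POVMs $\{P_a\}_a$. For states on $\CC^r\otimes\sH_A$, we write $\mN(\mE)$ for the ensemble $\{p(a);(\id\otimes\mN)(\rho_a)\}_a$.

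\begin{definition}
We write $\mN\succeq_{k,r}\mN'$ if $\pg(\mN(\mE))\ge\pg(\mN'(\mE))$ for every ensemble $\mE$ of at most $k$ states on $\CC^r\otimes\sH_A$. A dynamical mapping is \emph{$(k,r)$-information decreasing} if $\mN^i\succeq_{k,r}\mN^{i+1}$ for all $i\ge0$.
\end{definition}

The condition becomes stronger as $k$ or $r$ grows, and divisible mappings satisfy it for all $k$ and $r$. The completely information decreasing mappings of Ref.~\cite{BD} are those that satisfy it for all $k$ and $r$.

It is convenient to work in the Heisenberg picture. We say that $P\in\sL(\CC^r\otimes\sH_B)$ \emph{reproduces} $Q\in\sL(\CC^r\otimes\sH_{B'})$, and write $P\sim Q$, if
\[
(\id\otimes\mN^*)(P)=(\id\otimes\mN'^*)(Q).
\]
This relation is linear and closed under limits. It implies $FPF^\dag\sim FQF^\dag$ for any linear map $F$ between ancilla spaces. The following lemma is known; see Proposition~4 of Ref.~\cite{Jencova} and, for separable states, Refs.~\cite{Buscemi12,BD}.

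\begin{lemma}\label{lem:order}
The following are equivalent:
\begin{enumerate}
\item $\mN\succeq_{k,r}\mN'$;
\item $\pg(\mN(\mE))\ge\pg(\mN'(\mE))$ for every ensemble of at most $k$ separable states on $\CC^r\otimes\sH_A$;
\item for every POVM $\{Q_a\}_{a=1}^k$ on $\CC^r\otimes\sH_{B'}$, there is a POVM $\{P_a\}_{a=1}^k$ on $\CC^r\otimes\sH_B$ with $P_a\sim Q_a$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
The implications (3)$\Rightarrow$(1)$\Rightarrow$(2) are immediate. Suppose that (3) fails for $\{Q_a\}$. The tuples $((\id\otimes\mN^*)(P_a))_a$, with $\{P_a\}$ a POVM, form a compact convex set. Hence there are Hermitian operators $X_a$ with
\[
\sum_a\Tr[Q_a\,(\id\otimes\mN')(X_a)]>\max_{\{P_a\}}\sum_a\Tr[P_a\,(\id\otimes\mN)(X_a)].
\]
The inequality persists when every $X_a$ is replaced by $\one+\epsilon X_a$ with $\epsilon>0$. The maximally mixed state is an interior point of the set of separable states~\cite{ZHSL}. For small $\epsilon$, therefore, $\one+\epsilon X_a=c\,p(a)\rho_a$ with $c>0$, a probability distribution $p$, and separable states $\rho_a$. This ensemble violates (2).
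\end{proof}

\section{Sufficient resources}\label{sec:suff}

Our first main result weakens the hypothesis of the theorem of Buscemi and Datta.

\begin{proposition}[Sufficiency]\label{prop:suff}
Let $d\ge2$ and $r\ge r_*(d,k)$. If $\dim\sH_{B'}\le d$ and $\mN\succeq_{k,r}\mN'$, then $\mN'=\mC\circ\mN$ for some channel $\mC$.

Consequently, a dynamical mapping with $\dim\sH_i\le d$ for all $i\ge1$ is divisible if and only if it is $(k,r)$-information decreasing. It is enough to check ensembles of separable states.
\end{proposition}

We derive this from a geometric criterion. Let $J$ be an invertible Hermitian matrix on $\CC^r$, and let $[x,y]:=\<x|J|y\>$. In this section, $I^\perp$ denotes the orthogonal complement of a subspace $I$ with respect to this form. We call $I$ \emph{isotropic} if $I\subseteq I^\perp$. An \emph{isotropic flag} is a chain, possibly empty, of isotropic subspaces. An operator $T$ is \emph{$J$-selfadjoint} if $JT=T^\dag J$.

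\begin{lemma}\label{lem:flags}
Let $J$ be as above. For $a=1,\dots,k$, let $\mathcal{F}_a$ be an isotropic flag and $E_a:\CC^d\to\CC^r$ a linear map. Assume that:
\begin{enumerate}
\item $E_a^\dag JE_a=w_a\one$, where $w_a\ge0$, $\sum_aw_a=1$, and $E_a=0$ if $w_a=0$;
\item $\ran E_a\subseteq I^\perp$ for every $I\in\mathcal{F}_a$;
\item $\sum_aE_a^\dag JTE_a$ is a multiple of $\one$ for every $J$-selfadjoint $T$ that leaves all members of all the flags invariant.
\end{enumerate}
If $\sH_{B'}=\CC^d$ and $\mN\succeq_{k,r}\mN'$, then $\mN'=\mC\circ\mN$ for some channel $\mC$.
\end{lemma}

\begin{proof}
We may assume that $\mN(\one)>0$. Indeed, all outputs of $\mN$ live on the support of $\mN(\one)$, and a channel defined there extends to $\sL(\sH_B)$. If $P\sim Q$, then $\Tr[P(\one\otimes\mN(\one))]=\Tr[Q(\one\otimes\mN'(\one))]$. Hence there is a constant $c$ such that
\begin{equation}\label{eq:faithful}
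P\ge0\ \text{ and }\ P\sim Q\quad\Longrightarrow\quad\|P\|\le c\,\|Q\| .
\end{equation}
Let $\Pi$ be a projector on the ancilla. Applying~\eqref{eq:faithful} to $\Pi P\Pi$ and $\Pi Q\Pi$ shows that, if $Q$ is supported on $V\otimes\sH_{B'}$ for some subspace $V$, then $P$ is supported on $V\otimes\sH_B$.

\emph{Step 1: cancellation.} Let $\mT_a$ be the real span of the matrices $|x\>\<y|+|y\>\<x|$ with $x\in I$, $y\in I^\perp$, and $I\in\mathcal{F}_a$. Every Hermitian matrix can be written as $JT$ with $T$ $J$-selfadjoint. It is Hilbert--Schmidt orthogonal to $\mT_a$ exactly when $[y,Tx]=0$ for all such $x,y$, that is, when $T$ leaves the members of $\mathcal{F}_a$ invariant. Thus assumption~(3) gives
\[
\sum_aE_aXE_a^\dag\in\sum_a\mT_a\qquad\text{for every traceless Hermitian }X\in\sL(\CC^d).
\]
Since $\Tr_1[\Omega-\pi\otimes\one]=0$, the operator $\Omega-\pi\otimes\one$ is a sum of terms $X\otimes\sigma$ with $X$ traceless and $X,\sigma$ Hermitian. We therefore find Hermitian operators $X_a$, each a sum of terms $X'\otimes\sigma$ with $X'\in\mT_a$, such that
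\begin{equation}\label{eq:cancel}
\sum_a\big(E_a\Omega E_a^\dag+X_a\big)=\Big(\sum_aE_a\pi E_a^\dag\Big)\otimes\one .
\end{equation}

\emph{Step 2: rescaling.} We claim that for every $\delta>0$ and every $a$ there is an invertible matrix $D_a$ with
\begin{equation}\label{eq:boost}
D_a^\dag JD_a=J,\qquad D_aE_a=E_a,\qquad\|D_aX_aD_a^\dag\|\le\delta .
\end{equation}
Choose independent vectors $x_1,\dots,x_m$ such that each member of $\mathcal{F}_a$ is spanned by an initial segment, and the largest member by all of them. They lie in $(\ran E_a)^\perp$, on which the form is nondegenerate. By the Witt decomposition~\cite{Scharlau}, this subspace contains vectors $y_1,\dots,y_m$ with $[x_i,y_j]=\delta_{ij}$ and $[y_i,y_j]=0$. Let $W\supseteq\ran E_a$ be the $J$-orthogonal complement of the span of these $2m$ vectors. For $0<\epsilon<1$, define
\[
D_ax_i=\epsilon^{m+1-i}x_i,\qquad D_ay_i=\epsilon^{-(m+1-i)}y_i,\qquad D_a|_W=\one .
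\]
The first two conditions in~\eqref{eq:boost} hold. If $I$ is spanned by $x_1,\dots,x_j$, then $I^\perp$ is spanned by $W$, all the $x_i$, and $y_{j+1},\dots,y_m$. So $\|D_ax\|\,\|D_ay\|=O(\epsilon)$ for fixed $x\in I$ and $y\in I^\perp$, and the third condition holds for small $\epsilon$.

\emph{Step 3: the measurement.} Define
\[
Q_a:=E_a\Omega E_a^\dag+X_a+\delta\,(D_a^\dag D_a)^{-1}\otimes\one .
\]
Then $D_aQ_aD_a^\dag=E_a\Omega E_a^\dag+D_aX_aD_a^\dag+\delta\one$. This operator is positive semidefinite and tends to $E_a\Omega E_a^\dag$ as $\delta\to0$. By~\eqref{eq:cancel} and~\eqref{eq:boost}, $\sum_aQ_a=G\otimes\one$, where
\[
G=\sum_a\big(E_a\pi E_a^\dag+\delta(D_a^\dag D_a)^{-1}\big)>0,\qquad\Tr[JG]=1+k\delta\Tr J .
\]
Apply Lemma~\ref{lem:order} to the POVM $\{G^{-1/2}Q_aG^{-1/2}\}$ and conjugate the result by $G^{1/2}$. This gives operators $P_a\ge0$ with $P_a\sim Q_a$ and $\sum_aP_a=G\otimes\one$.

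\emph{Step 4: the channel.} The operators $R_a^\delta:=D_aP_aD_a^\dag\ge0$ reproduce $D_aQ_aD_a^\dag$. By~\eqref{eq:faithful} they stay bounded as $\delta\to0$. Since $D_a$ preserves $J$,
\[
\sum_a\Tr_1[JR_a^\delta]=\sum_a\Tr_1[JP_a]=\Tr[JG]\,\one .
\]
Along a subsequence we obtain limits $R_a\ge0$ with $R_a\sim E_a\Omega E_a^\dag$ and $\sum_a\Tr_1[JR_a]=\one$.

Each $R_a$ is supported on $\ran E_a\otimes\sH_B$. Thus $R_a=0$ if $w_a=0$. If $w_a>0$, then $E_a$ is injective, so $R_a=E_aZ_aE_a^\dag$ with $Z_a\ge0$ and $Z_a\sim\Omega$. The operator $Z:=\sum_{a:w_a>0}w_aZ_a$ satisfies
\[
Z\ge0,\qquad Z\sim\Omega,\qquad\Tr_1Z=\sum_a\Tr_1[JR_a]=\one .
\]
Write $Z=\sum_{i,j}|i\>\<j|\otimes\Psi(|i\>\<j|)$. By Choi's theorem~\cite{Choi}, $Z\ge0$ means that $\Psi$ is completely positive. The other two relations say that $\mN^*\circ\Psi=\mN'^*$ and $\Psi(\one)=\one$. We take $\mC=\Psi^*$.
\end{proof}

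\begin{proof}[Proof of Proposition~\ref{prop:suff}]
The statements on dynamical mappings follow from the first statement and Lemma~\ref{lem:order}. An isometric embedding preserves guessing probabilities and can be undone by a channel, so we may take $\sH_{B'}=\CC^d$. It suffices to provide the data of Lemma~\ref{lem:flags} for $r=r_*(d,k)$, with at most $k$ indices $a$.

\emph{Case $k\ge d^2$, $r=d$.} Take $J=\one$, empty flags, and $E_a=U_a^\dag/d$. This is the teleportation argument.

\emph{Case $4\le k<d^2$, $r=d+n$, where $n=\lceil d/(k-2)\rceil$.} Since $1\le n<d$, the number $p:=\lceil d/n\rceil+1$ satisfies $3\le p\le k-1$. Write $\CC^r=B_1\oplus\cdots\oplus B_p$. Here $B_1,\dots,B_{p-1}$ are copies of $\CC^n$, and $B_p$ is a copy of the span of the first $r-(p-1)n$ standard basis vectors $e_1,e_2,\dots$ of $\CC^n$. Note that $1\le r-(p-1)n\le n$. Define
\begin{equation}\label{eq:form}
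[x,y]:=-\sum_{b\ne b'}\<x_b|y_{b'}\>,
\end{equation}
where the components $x_b,y_b\in B_b$ are regarded as vectors in $\CC^n$. Grouping the copies of each $e_j$ splits $J$ into $n$ blocks. Each block has size $p'\in\{p-1,p\}$, zeros on the diagonal, and $-1$ elsewhere. Its eigenvalues are $1$, with multiplicity $p'-1$, and $1-p'<0$. So $J$ has $d$ positive and $n$ negative eigenvalues, and each $B_b$ is isotropic.

For $b=1,2$, let $\mathcal{F}_b$ be the complete flag of $B_b$ generated by the ordered Fourier basis of $\CC^n$. Let $\mathcal{F}_3$ consist of the line $\CC e_1\subseteq B_3$ and of $B_3$. For $4\le b\le p$, let $\mathcal{F}_b=\{B_b\}$. Put $E_b=0$ for $b\le p$. Finally, let $\mathcal{F}_{p+1}$ be empty, and choose $E_{p+1}$ with $E_{p+1}^\dag JE_{p+1}=\one$.

Let $T$ be as in assumption~(3). Then $T=\bigoplus_bT_b$. For $b\in\{1,2\}$ and $b'\ne b$, selfadjointness gives
\begin{equation}\label{eq:blocks}
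T_b^\dag x=T_{b'}x\qquad(x\in B_{b'}\subseteq\CC^n).
\end{equation}
In particular $T_2=T_1^\dag$. Both $T_1$ and $T_2$ are upper triangular in the Fourier basis, so both are diagonal in it. We also have $T_3e_1=te_1$ for some $t$, and~\eqref{eq:blocks} gives $T_1^\dag e_1=T_2^\dag e_1=te_1$. No Fourier coefficient of $e_1$ vanishes, so $T_1^\dag=T_2^\dag=t\one$, and $t$ is real. Now~\eqref{eq:blocks} yields $T=t\one$, and assumption~(3) holds.

\emph{Case $k=3$, $r=2d+1$.} On $\CC^d\oplus\CC^d\oplus\CC$ take
\[
[(x,y,z),(x',y',z')]:=\<x|y'\>+\<y|x'\>+\bar zz' .
\]
Let $\mathcal{F}_1$ and $\mathcal{F}_2$ be the standard complete flags of the first two summands, and put $E_1=E_2=0$. Let $\mathcal{F}_3=\{\CC v\}$, where $v$ is the isotropic vector
\[
v=(1,\dots,1;\,-1,\dots,-1;\,\sqrt{2d}).
\]
The form is positive definite on a subspace of dimension $d+1$, hence on a $d$-dimensional subspace of $v^\perp$. So we can choose $E_3$ with range in $v^\perp$ and $E_3^\dag JE_3=\one$.

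An operator $T$ as in assumption~(3) preserves the first two summands. It therefore preserves the third, which is their $J$-orthogonal complement. Its first two blocks are upper triangular and adjoint to each other, so $T$ is diagonal. Since $v$ is an eigenvector with no zero entry, $T$ is a multiple of $\one$.

\emph{Case $k=3$, $d=2$, $r=4$.} Take $\CC^4=\CC^3\oplus\CC y$, a $J$-orthogonal sum with $[y,y]=1$. On the standard basis of $\CC^3$, put $[e_a,e_a]=0$ and $[e_a,e_b]=-1$ for $a\ne b$. Let $\mathcal{F}_a=\{\CC e_a\}$. The vectors $z_1=(e_2-e_3)/\sqrt2$ and $z_2=(e_1-e_3)/\sqrt2$ satisfy $[z_a,z_a]=1$ and $[z_a,e_a]=0$. Define, in terms of columns,
\[
E_1=(y,z_1)/\sqrt2,\qquad E_2=(z_2,y)/\sqrt2,\qquad E_3=0 .
\]
For $T$ as in assumption~(3), $Te_a=t_ae_a$ with $\bar t_a=t_b$ whenever $a\ne b$. Hence $T$ is a real scalar $t$ on $\CC^3$, and $Ty=t'y$ for some $t'$. It follows that $\sum_aE_a^\dag JTE_a=\frac12(t+t')\one$.
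\end{proof}

\begin{corollary}
Suppose that a dynamical mapping with $\dim\sH_i\le d$ for all $i\ge1$, where $d\ge2$, is not divisible. Then, for each of the pairs
\[
(k,r)=(d+2,\,d+1),\qquad(4,\,\lceil3d/2\rceil),\qquad(3,\,2d+1),
\]
there is an ensemble of at most $k$ separable states on $\CC^r\otimes\sH_S$ whose guessing probability strictly increases at some step.
\end{corollary}

\section{Necessary resources}\label{sec:nec}

Our second main result shows that no value in Eq.~\eqref{eq:rstar} can be lowered.

\begin{proposition}[Necessity]\label{prop:nec}
Let $d\ge2$, $k\ge1$, and $1\le r<r_*(d,k)$. There is a dynamical mapping $(\id,\mN^1,\mN^2)$, with $\dim\sH_S=\dim\sH_1=d+2$ and $\dim\sH_2=d$, that is $(k,r)$-information decreasing but not divisible.
\end{proposition}

All the counterexamples belong to a single family, labeled by a number $\kappa\in(1,d^2)$. Let $\sH_A=\sH_B=\CC^d\oplus\CC^2$ and $\sH_{B'}=\CC^d$, and let $|\alpha\>,|\beta\>$ be an orthonormal basis of the summand $\CC^2$. Put
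\[
\theta:=\frac{\kappa-1}{d^2},\qquad\eta:=\frac1{d^4+1},\qquad\tau:=\theta\pi+(1-\theta)|\beta\>\<\beta|,
\]
and $\Lambda(X):=\kappa\Tr[X]\,|\alpha\>\<\alpha|-(\kappa-1)X$ for $X\in\sL(\CC^d)$. Denoting by $X$ the $\CC^d$ block of $\rho$, define
\begin{align*}
\mN_\kappa(\rho)&:=(\Tr\rho-\eta\Tr X)\,\tau+\eta\,\Lambda(X),\\
\mN'(\rho)&:=(\Tr\rho-\eta\Tr X)\,\pi+\eta X .
\end{align*}
Both maps preserve the trace, and $\mN'$ is completely positive. So is $\mN_\kappa$, because it is a sum of measure-and-prepare terms with nonnegative coefficients and of the map $X\mapsto(1-\eta)\theta\Tr[X]\pi-\eta(\kappa-1)X$. The latter has Choi matrix $\eta(\kappa-1)(d\one-\Omega)\ge0$.

Proposition~\ref{prop:nec} follows from the next two lemmas. For a POVM $\{Q_a\}$ on $\CC^r\otimes\CC^d$, we write $q_a:=d^{-1}\Tr_2Q_a$.

\begin{lemma}\label{lem:family}
There is no channel $\mC$ with $\mN'=\mC\circ\mN_\kappa$. However, $\mN_\kappa\succeq_{k,r}\mN'$ holds if, for every POVM $\{Q_a\}_{a=1}^k$ on $\CC^r\otimes\CC^d$, there are Hermitian operators $t_a$ on $\CC^r$ such that
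\begin{equation}\label{eq:t}
Q_a\le t_a\otimes\one,\qquad t_a\le(d^2+1)\,q_a,\qquad\sum_at_a=\kappa\one .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ have diagonal blocks $R$, $s$, and $u$, corresponding to $\CC^d$, $|\alpha\>$, and $|\beta\>$. As $\rho$ varies, the number $\Tr\rho-\eta\Tr X$ and the matrix $X$ take arbitrary, independent values. Hence $P\sim Q$ if and only if
\begin{equation}\label{eq:rep}
\kappa\,s\otimes\one-(\kappa-1)R=Q,\qquad\frac\theta d\Tr_2R+(1-\theta)u=\frac1d\Tr_2Q .
\end{equation}
If~\eqref{eq:t} holds, the block-diagonal operators with blocks
\[
R_a=\frac{t_a\otimes\one-Q_a}{\kappa-1},\qquad s_a=\frac{t_a}\kappa,\qquad u_a=\frac{(d^2+1)q_a-t_a}{d^2+1-\kappa}
\]
form a POVM and satisfy~\eqref{eq:rep}. Lemma~\ref{lem:order} gives the second claim.

Suppose now that $\mN'=\mC\circ\mN_\kappa$. Let $\Phi_a=U_a\Omega U_a^\dag/d$ be the $d^2$ Bell projectors. They are reproduced by the POVM $\{(\id\otimes\mC^*)(\Phi_a)\}$. By~\eqref{eq:rep}, its blocks satisfy $\kappa s_a\otimes\one\ge\Phi_a$. Taking the trace against $\Phi_a$ gives $\kappa\Tr s_a\ge d$. Summing over $a$ gives $\kappa\ge d^2$, a contradiction.
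\end{proof}

\begin{lemma}\label{lem:count}
Suppose that $\mN_\kappa\succeq_{k,r}\mN'$ fails for every $\kappa\in(1,d^2)$. Then there are nonnegative integers $n_+,n_-,l_1,\dots,l_k$ such that $n_++n_-\le r$, the $l_a$ are not all zero, $l_ad\le n_+$ for all $a$, and
\begin{equation}\label{eq:count}
d\,m\le\sum_al_a,\qquad\text{where}\quad m:=n_++n_--\sum_a\min\{n_-,\,n_+-l_ad\}.
\end{equation}
If $k=3$ and $r=2d$, these integers do not satisfy both $n_+=n_-=d$ and $\sum_al_a=1$.
\end{lemma}

\begin{proof}
Take a sequence $\kappa\uparrow d^2$. We suppress the index of the sequence, pass to subsequences whenever needed, and denote limits by a bar.

\emph{Step 1: a Hermitian form on the ancilla.} By Lemma~\ref{lem:family}, for each $\kappa$ there is a POVM $\{Q_a\}$ for which~\eqref{eq:t} has no solution. By compactness, the POVMs for which a solution exists form a closed set. We may therefore take every $Q_a$ to be positive definite. Put
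\[
K_a:=q_a^{1/2},\qquad C_a:=K_a^{-1}Q_aK_a^{-1}.
\]
Then $d^{-1}\Tr_2C_a=\one$. Averaging over Weyl unitaries on the second factor gives $0\le C_a\le d^2\one$.

Call a tuple $(W_a)_a$ of Hermitian matrices \emph{admissible} if $C_a\le W_a\otimes\one$ and $W_a\le(d^2+1)\one$ for all $a$. The sums $\sum_aK_aW_aK_a$ over admissible tuples form a nonempty compact convex set. This set does not contain $\kappa\one$, since otherwise $t_a=K_aW_aK_a$ would solve~\eqref{eq:t}. Separate it from $\kappa\one$ by a Hermitian matrix $Y$, and recall that $\sum_aK_a^2=\one$. With $Y_a:=K_aYK_a$ we get
\begin{equation}\label{eq:sep}
\sum_a\Tr[Y_a(W_a-\kappa\one)]>0\qquad\text{for all admissible }(W_a)_a .
\end{equation}
After a small perturbation, $Y$ is invertible. We normalize it so that $\sum_a\|Y_a\|_1=1$. The sequences $K_a$, $C_a$, and $Y_a$ are bounded, and we assume that they converge. The matrix $Y$ itself need not be bounded.

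\emph{Step 2: the limits $\bar Y_a$.} Let $\mathcal{G}_a$ be the kernel of $d^2\one-\bar C_a$. For each $a$, let $H_a$ be Hermitian with $H_a\otimes\one$ positive definite on $\mathcal{G}_a$; this is no restriction if $\mathcal{G}_a=0$. For small $\epsilon>0$ we have $\bar C_a<(d^2\one+\epsilon H_a)\otimes\one$. The tuple $(d^2\one+\epsilon H_a)_a$ is then eventually admissible, and~\eqref{eq:sep} gives $\sum_a\Tr[\bar Y_aH_a]\ge0$.

The $H_a$ can be rescaled independently. By this and continuity, $\Tr[\bar Y_aH]\ge0$ whenever $H\otimes\one$ is positive semidefinite on $\mathcal{G}_a$. Such $H$ form the dual of the closed cone $\{\Tr_2\omega:\omega\ge0,\ \ran\omega\subseteq\mathcal{G}_a\}$. Hence $\bar Y_a=\Tr_2\omega_a$ for some $\omega_a\ge0$ supported on $\mathcal{G}_a$. Let $l_a:=\rank\omega_a$. By the normalization, the $l_a$ are not all zero.

Let $\psi_{a,1},\dots,\psi_{a,l_a}$ be orthonormal eigenvectors of $\omega_a$ that span its range. Then $\bar C_a\ge d^2\sum_i|\psi_{a,i}\>\<\psi_{a,i}|$, and so
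\[
d\sum_i\Tr_2|\psi_{a,i}\>\<\psi_{a,i}|\le\one .
\]
Each marginal in this sum has unit trace, rank at most $d$, and norm at most $1/d$. It is therefore $1/d$ times a projector of rank $d$, and these projectors are mutually orthogonal. Their sum $\Pi_a$ has rank $l_ad$ and projects onto $\ran\bar Y_a$. The operator $\bar C_a-d^2\sum_i|\psi_{a,i}\>\<\psi_{a,i}|$ is positive semidefinite and has marginal $d(\one-\Pi_a)$. Thus
\begin{equation}\label{eq:rank}
\Pi_a\bar C_a\Pi_a=d^2\sum_{i=1}^{l_a}|\psi_{a,i}\>\<\psi_{a,i}| .
\end{equation}

\emph{Step 3: the signature.} Assume that the ordered eigenvalues of $Y$ converge in $[-\infty,+\infty]$. Let $n_+$ and $n_-$ be the numbers of strictly positive and strictly negative limits. Let $\Gamma$ project onto the span of the corresponding $n_++n_-$ eigenvectors, and assume that $\Gamma$ converges. Eventually,
\[
Y=Y_+-Y_-+o(1),\qquad Y_\pm\ge0,\qquad\rank Y_\pm=n_\pm,\qquad Y_++Y_-\ge c\,\Gamma,
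\]
for some constant $c>0$.

Fix $a$. The subspaces $\ker(Y_\pm K_a)$ have codimension $n_\pm$, and we may assume that they converge to subspaces $V_\pm$ of the same codimensions. Evaluating $Y_a$ on these kernels and taking the limit, we find
\[
\<\xi|\bar Y_a|\xi\>\le-c\,\|\bar\Gamma\bar K_a\xi\|^2\quad(\xi\in V_+),\qquad
\<\xi|\bar Y_a|\xi\>\ge c\,\|\bar\Gamma\bar K_a\xi\|^2\quad(\xi\in V_-).
\]
Since $\bar Y_a\ge0$, the first inequality shows that $V_+\subseteq\ker\Pi_a$ and that $\bar\Gamma\bar K_a$ vanishes on $V_+$. In particular $l_ad\le n_+$, and $V_+$ has codimension $n_+-l_ad$ in $\ker\Pi_a$. The second inequality shows that $\bar\Gamma\bar K_a$ vanishes on $V_-\cap\ker\Pi_a$, which has codimension at most $n_-$ in $\ker\Pi_a$. Therefore
\[
\rank\big(\bar\Gamma\bar K_a(\one-\Pi_a)\big)\le\min\{n_-,\,n_+-l_ad\}.
\]

Taking adjoints, we see that the subspace
\[
\mathcal{M}:=\{y\in\ran\bar\Gamma:\ \bar K_ay\in\ran\Pi_a\text{ for all }a\}
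\]
has dimension at least $m$. Compress the identity $\sum_a\bar K_a\bar C_a\bar K_a=\one$ to $\mathcal{M}\otimes\CC^d$. By~\eqref{eq:rank}, the $a$th term then has rank at most $l_a$. This proves~\eqref{eq:count}.

\emph{Step 4: the excluded case.} Suppose that $k=3$, $r=2d$, $n_\pm=d$, and, say, $(l_1,l_2,l_3)=(1,0,0)$. Then $Y_1\to\Pi_1/d$ and $Y_2,Y_3\to0$. Eventually $Y$, and hence each $Y_a$, has $d$ positive and $d$ negative eigenvalues. We shall find two vectors $x,y$ for which the outcomes $2$ and $3$ contribute negligibly to the identity
\begin{equation}\label{eq:xy}
\sum_{a=1}^3(\<K_ax|\otimes\one)\,C_a\,(|K_ay\>\otimes\one)=\<x|y\>\,\one .
\end{equation}

Put $h_a:=K_a|Y_a|^{-1}K_a>0$. Then
\[
h_aYh_a=K_aY_a^{-1}K_a=Y^{-1},\qquad K_a^2\le\|Y_a\|\,h_a .
\]
It follows that $J:=h_1^{1/2}Yh_1^{1/2}$ satisfies $J=J^{-1}=h_1^{-1/2}Y^{-1}h_1^{-1/2}$. For $b=2,3$, the positive matrix $g_b:=h_1^{-1/2}h_bh_1^{-1/2}$ satisfies $g_bJg_b=J$. So $J$ exchanges the eigenspaces of $g_b$ with eigenvalues $\lambda$ and $1/\lambda$.

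Let $\lambda_b$ be the $d$th smallest eigenvalue of $g_b$. The next one is $1/\lambda_b$, so there is a subspace $L_b'$ of dimension $d+1$ on which $g_b\le1/\lambda_b$ as a quadratic form. There is also a $J$-isotropic subspace $L_b$ of dimension $d$ on which $g_b\le\lambda_b$. To obtain it, take the sum of the eigenspaces with $\lambda<1$ and a maximal isotropic subspace of the eigenspace with $\lambda=1$. The dimension is $d$ because $J$ has equally many positive and negative eigenvalues on the whole space and on the sum of the eigenspaces with $\lambda\ne1$, hence also on the eigenspace with $\lambda=1$.

Since $r=2d$, there are nonzero vectors $x'\in L_2\cap L_3'$ and $y'\in L_2'\cap L_3$. The vectors $x=h_1^{-1/2}x'$ and $y=h_1^{-1/2}y'$ satisfy
\begin{gather}
\<x|Y^{-1}|x\>=\<y|Y^{-1}|y\>=0,\label{eq:iso}\\
\<x|h_b|x\>\<y|h_b|y\>\le\<x|h_1|x\>\<y|h_1|y\>\qquad(b=2,3).\label{eq:prod}
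\end{gather}
Rescale them so that $u:=K_1x$ and $v:=K_1y$ are unit vectors.

Split $u=u_++u_-$ along the positive and negative eigenspaces of $Y_1$. The positive eigenvalues tend to $1/d$ and the negative ones to $0$. By~\eqref{eq:iso}, $\<u|Y_1^{-1}|u\>=0$, and so
\[
\<u_-|\,|Y_1|^{-1}|u_-\>=\<u_+|\,|Y_1|^{-1}|u_+\>\le d+o(1).
\]
Thus $\<x|h_1|x\>$ is bounded and $u_-\to0$, so that $\bar u\in\ran\Pi_1$. The same holds for $y$ and $v$. By~\eqref{eq:prod},
\[
\|K_bx\|\,\|K_by\|=O(\|Y_b\|)\to0\qquad(b=2,3).
\]
The limit of~\eqref{eq:xy}, together with~\eqref{eq:rank}, now shows that
\[
(\<\bar u|\otimes\one)\,|\psi_{1,1}\>\<\psi_{1,1}|\,(|\bar v\>\otimes\one)
\]
is a multiple of the identity on $\CC^d$. But $\psi_{1,1}$ is maximally entangled on $\ran\Pi_1\otimes\CC^d$, and $\bar u,\bar v$ are unit vectors in $\ran\Pi_1$. The operator therefore has rank exactly one, which contradicts $d\ge2$.
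\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
By Lemma~\ref{lem:family}, it suffices to find $\kappa$ with $\mN_\kappa\succeq_{k,r}\mN'$, and to take $\mN^1=\mN_\kappa$, $\mN^2=\mN'$. Suppose that there is no such $\kappa$. This remains true if $k$ or $r$ is increased. We may thus assume that $k\ge2$, and that $r=r_*(d,k)-1$ if $k\ge3$. Take the integers of Lemma~\ref{lem:count}. They satisfy $r\ge n_+\ge d$, which is already a contradiction if $k\ge d^2$.

If $k=2$, order the indices so that $l_1\ge l_2$. Then $m\ge n_++n_--(n_+-l_1d)-n_-=l_1d$. So~\eqref{eq:count} gives $d^2l_1\le2l_1$, which is impossible.

Let now $3\le k<d^2$, and put $n:=r-d$. One of the following holds:
\begin{itemize}
\item[(A)] $(k-2)n<d$, and either $k\ge4$ or $n\le1$;
\item[(B)] $k=3$ and $n=d\ge3$.
\end{itemize}
In both cases $r\le2d$, so all $l_a\le2$. If some $l_a=2$, then $n_+=2d$, $n_-=0$, and $m=2d$. Then~\eqref{eq:count} gives $2d^2\le2k$, which is false. Hence all $l_a\in\{0,1\}$. Put
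\[
j:=\sum_al_a,\qquad i:=\min\{j,k-1\},\qquad e:=n_+-d,\qquad\mu:=\min\{e,n_-\},
\]
and note that $e+n_-\le n$. In the sum defining $m$, $i$ of the terms equal $\mu$, and the others are at most $n_-$. Since $e\ge\mu$,
\begin{equation}\label{eq:m}
m\ge d-(i-1)\mu-(k-1-i)n_-\ge d-(k-2)n .
\end{equation}

In case (A), we get $m\ge1$, so $j\ge d$ by~\eqref{eq:count}. If $n\ge2$, then $d>2(k-2)\ge k\ge j$, a contradiction. If $n\le1$, then $\mu=0$. Also $m<d$, because $dm\le j<d^2$. So~\eqref{eq:m} forces $n_-=n=1$ and $j=i\le k-2$. This gives $(k-2)n\ge j\ge d$, contrary to (A).

In case (B), suppose first that $j\ge2$. Then $i=2$ and $m\ge d-\mu\ge d/2$, so $dm\ge9/2>j$, contrary to~\eqref{eq:count}. Hence $j=1$, and~\eqref{eq:count} gives $m\le0$. By~\eqref{eq:m}, $n_-\ge d$, so $n_+=n_-=d$. This is the case excluded in Lemma~\ref{lem:count}.
\end{proof}

\section{Discussion}\label{sec:disc}

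Propositions~\ref{prop:suff} and~\ref{prop:nec} identify all pairs $(k,r)$ for which the equivalence of Buscemi and Datta holds for every step ending in dimension $d$. To our knowledge, the smallest such pair in the published literature was $(d^2,d)$~\cite{BD,Jencova}. That an ancilla of dimension less than $d$ cannot suffice was to be expected from the theory of partially divisible evolutions~\cite{CM}. The behavior above $d$ is more surprising: enlarging the ancilla beyond the size of the system is useful, and for $4\le k<d^2$ the exact condition is $(k-2)(r-d)\ge d$.

Our results also quantify the cost of dropping invertibility. For invertible evolutions, two states suffice, with an ancilla of dimension $d$ for arbitrary priors~\cite{CKR} and $d+1$ for equal priors~\cite{BJA}. The two-state criterion extends to continuous evolutions with a nonincreasing image~\cite{CRS} and to continuous qubit evolutions~\cite{CC}. Our counterexamples are noninvertible, discrete in time, and of dimension at least four, so they are consistent with these theorems.

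Several related obstructions were known. A completely positive map that preserves the trace on a subspace need not extend to a channel~\cite{HJRW}. Without an ancilla, contraction of the trace norm does not imply even positive divisibility~\cite{Rivas22}. Zhu and Wang~\cite{ZW} showed that comparing relative entropies, with arbitrary ancillas, does not imply that one channel is a post-processing of another.

Proposition~\ref{prop:suff} also applies in continuous time. Let $(\mN^t)_{t\ge0}$ have outputs of dimension at most $d$, let $r\ge r_*(d,k)$, and suppose that $\mN^s\succeq_{k,r}\mN^t$ for all $s<t$. On any finite set of times, we obtain channels with
\[
\mN^t=\mC^{t,s}\circ\mN^s,\qquad\mC^{t,u}=\mC^{t,s}\circ\mC^{s,u}\qquad(u<s<t)
\]
by composing those for consecutive times. These are closed conditions on a product of compact sets of channels. By Tychonoff's theorem they can be met for all times at once. We make no claim on the continuity of the resulting propagators.

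Two questions remain open. First, the exact threshold~\eqref{eq:rstar} refers to steps in which the dimension may change, as in Ref.~\cite{BD}. For a system of constant dimension $D\ge4$, we can embed the output of $\mN'$ in $\CC^{d+2}$ with $d=D-2$. This places the optimal ancilla dimension between $r_*(D-2,k)$ and $r_*(D,k)$, but does not determine it exactly. Second, our criteria are qualitative. With $d^2$ states, the increase of the guessing probability is related to the diamond-norm distance from an exact post-processing~\cite{Jencova}. With fewer states, our proof involves a limit, and we have not estimated the size of the increase that it produces.

\end{document}
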